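# A short proof of the error bound for joint estimation of smooth graph signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected graph on $T$ vertices carries an unknown signal $x_t\in\mathbb R^n$ at each vertex, observed through noisy and possibly rank-deficient linear measurements. Tyagi (2025) bounded the error of the smoothness-penalized least squares estimator in this model. We give a short, self-contained proof of his theorem, with its explicit constants. The main step is a lower bound on the smallest eigenvalue of the normal matrix, which we obtain from one triangle inequality and one application of Cauchy–Schwarz. The argument also covers multi-layer translation synchronization, and shows that fewer measured vertices suffice for weak consistency.

## 1 Introduction

Let $G=([T],\mathcal E)$ be a connected undirected graph with $T\ge2$. We wish to estimate $x_1,\dots,x_T\in\mathbb R^n$ from the data
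$$y_t=C_tx_t+\eta_t,\qquad t\in[T],$$
where the matrices $C_t\in\mathbb R^{m_t\times n}$ are known and $\eta_t$ is noise. A given $C_t$ may have low rank or vanish. Information is shared between vertices through the assumption
$$\sum_{\{t,t'\}\in\mathcal E}\|x_t-x_{t'}\|^2\le S_T.$$

Stack the vectors into $x,y,\eta$. Put $C=\operatorname{diag}(C_1,\dots,C_T)$ and $M=D\otimes I_n$, where $D$ is an oriented edge-by-vertex incidence matrix of $G$. Then $y=Cx+\eta$ and $\|Mx\|^2\le S_T$. For $\mu>0$, the estimator is
$$\hat x\in\operatorname*{argmin}_{z\in\mathbb R^{nT}}\ \big\{\|y-Cz\|^2+\mu\|Mz\|^2\big\}.\tag{1.1}$$
The difficulty in analyzing it is to bound $\mu M^\top M+C^\top C$ from below when both summands are singular.

### 1.1 Contributions of the paper

1. We prove the main theorem of Tyagi [6] in full (Theorem 1 below). The eigenvalue bound in Lemma 1 needs no cross term, free parameter, optimization or case distinction. Cases arise only afterwards, when we check that it dominates the piecewise formula of [6].
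2. We bound the estimation error without comparing inverses of matrices and without quoting a concentration inequality (Lemma 2).
3. The two lemmas are stronger than the theorem. In the sparse sampling model of [6], they reduce the number of measured vertices that suffices for consistency from $\omega(\sqrt T)$ to $\omega(1)$, under the same smoothness conditions (Corollary 1).

### 1.2 Related work

#### 1.2.1 Smooth graph signals from partial measurements

The only earlier proof of Theorem 1 that we know is the original one [6]. It splits a unit vector into its constant and nonconstant parts, bounds the resulting cross term, and arrives at a min–max problem in one variable. That problem is treated by a case analysis and an appendix of calculus. The error is then bounded using a Löwner inequality for the inverse matrix and the tail bound of [2]. We retain from [6] the standard bias–variance decomposition and the comparison with the Laplacian eigenvalues.

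#### 1.2.2 Eigenvalue bounds in decentralized estimation

The same matrix is studied in decentralized optimization and estimation; see Shi et al. [5], Xie and Guo [8], Zhang, Li and Fu [9], and Lorenz-Meyer et al. [4]. The arguments we know there also use the constant/nonconstant splitting and estimate an indefinite cross term.

The closest statements are the following two, which we quote from memory and do not use. In the notation of Section 2, a lemma in [9] specializes to the lower bound $\mu b_1b_2/(\mu b_1+2\|C\|^2)$. Ipsen and Nadler [3] have a bound of this shape, without the factor $2$, for rank-one perturbations. We therefore claim no novelty for the form of Lemma 1. What we offer is its short proof, and the observation that a bound of this form implies the one in [6].

#### 1.2.3 Subgaussian quadratic forms

Linearizing a square with an auxiliary Gaussian variable is a standard device; see [2] and [7, Chapter 2]. So is the use of Jensen's inequality to handle sums of dependent squares. The scalar versions suffice here, and we include their proofs.

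### 1.3 Outline

Section 2 states the theorem and a corollary. Section 3 transfers the theorem to synchronization. The complete proof of the theorem is in Section 4, and the corollary is proved in Appendix A.

## 2 Problem setup and main result

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. Eigenvalues of symmetric matrices are listed in decreasing order. By the Courant–Fischer theorem, $X\succeq Y$ implies $\lambda_i(X)\ge\lambda_i(Y)$ for all $i$; see [1, Chapter 4].

A random vector $\eta$ is *$\sigma$-subgaussian*, for $\sigma>0$, if $\mathbb E\,e^{s\langle v,\eta\rangle}\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$ and all unit vectors $v$. Its coordinates may be dependent.

### 2.2 Problem setup and preliminaries

The Laplacian $L=D^\top D$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_{T-1}>\lambda_T=0$, and $M^\top M=L\otimes I_n$. The null space of $M$ consists of the *constant signals* $\mathbf 1_T\otimes v$, $v\in\mathbb R^n$. Set
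$$A=\mu M^\top M+C^\top C,\qquad O_T=[C_1^\top\ \cdots\ C_T^\top]^\top.$$
The minimizers in (1.1) are the solutions of $A\hat x=C^\top y$.

Assume that $\lambda_{\min}(O_T^\top O_T)>0$, and fix positive numbers $b_1,b_2,b_3$ with
$$b_1\le\lambda_{T-1},\qquad b_2\le\frac{\lambda_{\min}(O_T^\top O_T)}{T},\qquad b_3\ge2\|C\|\sqrt{\frac{\lambda_{\max}(O_T^\top O_T)}{T}}.\tag{2.1}$$
With $a=\mu b_1$ and $R=\sqrt{(a-b_2)^2+b_3^2}$, define
$$\bar\lambda'(\mu)=\begin{cases}\dfrac{ab_2^2}{2(b_2^2+b_3^2)}&\text{if }2ab_2<b_2^2+b_3^2,\\[3mm]\dfrac{a+b_2-R}{4}&\text{if }2ab_2\ge b_2^2+b_3^2.\end{cases}\tag{2.2}$$
This is exactly the function in [6, Lemma 1]. The threshold is written there as $b_2+\frac{b_3^2-b_2^2}{2b_2}=\frac{b_2^2+b_3^2}{2b_2}$, and the second branch as
$$\frac a4\Big(1-\frac{a-b_2}{R}\Big)+\frac{b_2}4+\frac{b_2(a-b_2)-b_3^2}{4R}=\frac{a+b_2}{4}-\frac{R^2}{4R}.$$

### 2.3 Main result

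**Theorem 1** (Tyagi [6, Theorem 1])**.** *Let $G$ be connected, $\lambda_{\min}(O_T^\top O_T)>0$, $\|Mx\|^2\le S_T$ and $\mu>0$. Let $\eta$ be centered and $\sigma$-subgaussian, and let $b_1,b_2,b_3>0$ satisfy (2.1).*

1. *We have $\bar\lambda'(\mu)>0$ and*
$$\lambda_{\min}(A)\ge\bar\lambda(\mu):=\max\{\bar\lambda'(\mu),\lambda_{\min}(C^\top C)\}.$$
*If $\mu b_1\ge b_2+b_3^2/b_2$, then $\bar\lambda'(\mu)\ge b_2/4$.*

2. *For each $\delta\in(0,e^{-1})$, with probability at least $1-\delta$,*
$$\|\hat x-x\|^2\le\frac{4\mu S_T}{\bar\lambda(\mu)}+40n\sigma^2\|C\|^2\left(\sum_{t=1}^{T-1}\frac1{(\bar\lambda(\mu)+\mu\lambda_t)^2}+\frac1{\bar\lambda(\mu)^2}\right)\log\frac1\delta.\tag{2.3}$$

Our lemmas give more than (2.3). Here is one consequence.

**Corollary 1.** *In the setting of Theorem 1, write $\gamma=\lambda_{\min}(O_T^\top O_T)$ and take $\mu=r\|C\|^2/\lambda_{T-1}$ with $r\ge1$. With probability at least $1-\delta$,*
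$$\frac1T\|\hat x-x\|^2\le\frac{8r\|C\|^2S_T}{\gamma\lambda_{T-1}}+8n\sigma^2\Big(\frac1{r^2\|C\|^2}+\frac2\gamma\Big)\log\frac1\delta.\tag{2.4}$$
*In particular, fix $n$ and $\sigma$. Suppose that each vertex, independently of the other vertices and of the noise, measures one uniformly random coordinate with probability $\theta$ and otherwise has $C_t=0$. If $\theta T\to\infty$ and $S_T=o(\theta T\lambda_{T-1})$, then a suitable choice of $\mu$ gives $\frac1T\|\hat x-x\|^2\to0$ in probability.*

For complete and star graphs, [6] obtains consistency under the same condition on $S_T$ together with $\theta\sqrt T\to\infty$.

## 3 Multi-layer translation synchronization

In this variant, each $C_t$ is the incidence matrix of a graph on $[n]$, so $C_t\mathbf 1_n=0$. The signals satisfy $x_t\perp\mathbf 1_n$, and (1.1) is minimized under the same constraint. One assumes $\lambda_{n-1}(O_T^\top O_T)>0$. A change of coordinates reduces this to Theorem 1.

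Let the columns of $V\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1_n^\perp$, and write $z_t=Vz_t'$. This substitution preserves distances and the penalty. It turns the constrained problem into (1.1) in dimension $n-1$, with measurement matrices $C_tV$.

Since $C_t\mathbf 1_n=0$, passing to the new coordinates only removes one zero eigenvalue from $O_T^\top O_T$ and $T$ zero eigenvalues from $C^\top C$. Hence Theorem 1 holds for the constrained estimator with the replacements
$$\lambda_{\min}(O_T^\top O_T)\to\lambda_{n-1}(O_T^\top O_T),\quad\lambda_{\min}(C^\top C)\to\lambda_{T(n-1)}(C^\top C),\quad\lambda_{\min}(A)\to\lambda_{T(n-1)}(PAP),$$
where $P=I_T\otimes VV^\top$. This is [6, Theorem 2].

## 4 Proof of Theorem 1

### 4.1 Lower bounding the smallest eigenvalue

The usual approach approximates a vector $u$ by a constant signal. We instead approximate a unit constant signal by a multiple of $u$. By symmetry the error is the same, and the constant signal keeps its full length.

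**Lemma 1.** $\displaystyle\lambda_{\min}(A)\ge\lambda_*:=\frac{ab_2}{a+\|C\|^2}.$

*Proof.* Let $\|u\|=1$. Write the orthogonal projection of $u$ onto the constant signals as $cw$, where $w=\mathbf 1_T\otimes v$ is a unit vector and $c=\langle u,w\rangle\in[0,1]$. If the projection is zero, any unit constant signal $w$ will do. By (2.1),
$$\|Cw\|^2=\|O_Tv\|^2\ge b_2,\qquad\|w-cu\|^2=1-c^2=\|u-cw\|^2\le\frac{\|Mu\|^2}{b_1}.$$
Apply the triangle inequality to $w=cu+(w-cu)$, and then Cauchy–Schwarz:
$$\sqrt{b_2}\le\|Cw\|\le\|Cu\|+\frac{\|C\|}{\sqrt a}\,\sqrt\mu\,\|Mu\|\le\sqrt{1+\frac{\|C\|^2}{a}}\;\sqrt{u^\top Au}.\qquad\square$$

### 4.2 Upper bounding the estimation error

**Lemma 2.** *Let $0<\lambda\le\lambda_{\min}(A)$ and $d_t=\max\{\lambda,\mu\lambda_t\}$. For $\delta\in(0,e^{-1})$, with probability at least $1-\delta$,*
$$\|\hat x-x\|^2\le\frac{4\mu S_T}{\lambda}+8n\sigma^2\log\frac1\delta\;\sum_{t=1}^T\min\Big\{\frac{\|C\|^2}{d_t^2},\frac1{d_t}\Big\}.\tag{4.1}$$

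*Proof.* The normal equations give $\hat x-x=f-h$, where $f=A^{-1}C^\top\eta$ and $h=\mu A^{-1}M^\top Mx$.

*Bias.* Since $\mu\|Mh\|^2\le h^\top Ah$, we have
$$h^\top Ah=\mu\langle Mh,Mx\rangle\le\sqrt{h^\top Ah}\,\sqrt{\mu S_T}.$$
Thus $\lambda\|h\|^2\le h^\top Ah\le\mu S_T$.

*Variance.* Let $(q_i)$ be an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_1\ge\dots\ge\alpha_{nT}$. Then
$$\|f\|^2=\sum_ip_i\xi_i^2,\qquad p_i=\frac{\|Cq_i\|^2}{\alpha_i^2},\qquad\xi_i=\frac{\langle Cq_i,\eta\rangle}{\|Cq_i\|},$$
where $\xi_i=0$ if $Cq_i=0$. Each $\xi_i$ is $\sigma$-subgaussian. So, with $g\sim N(0,1)$ independent of $\eta$, integrating first in $g$ or first in $\eta$ gives
$$\mathbb E\,e^{\xi_i^2/(4\sigma^2)}=\mathbb E\,e^{g\xi_i/(\sqrt2\sigma)}\le\mathbb E\,e^{g^2/4}=\sqrt2.$$
Put $p=\sum_ip_i$, which is positive as $C\ne0$. Jensen's inequality with weights $p_i/p$ yields $\mathbb E\,e^{\|f\|^2/(4\sigma^2p)}\le\sqrt2$. By Markov's inequality, with probability at least $1-\delta$,
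$$\|f\|^2\le4\sigma^2p\log\frac{\sqrt2}{\delta}\le6\sigma^2p\log\frac1\delta.$$

To bound $p$, note that $\|Cq_i\|^2\le\min\{\|C\|^2,\alpha_i\}$. Also $\alpha_i\ge d_t$ for $(t-1)n<i\le tn$, because $A\succeq\lambda I$ and $A\succeq\mu L\otimes I_n$. Hence
$$p\le n\sum_{t=1}^T\min\{\|C\|^2/d_t^2,\ 1/d_t\}.$$
The inequality $\|f-h\|^2\le4\|h\|^2+\frac43\|f\|^2$ now gives (4.1). $\square$

### 4.3 Recovering the stated bounds

For part 1, we compare (2.2) with $\lambda_*$. By (2.1), $b_3^2\ge4\|C\|^2b_2$.

- If $2ab_2<b_2^2+b_3^2$, then $b_2^2+b_3^2$ is at least each of $ab_2$ and $\|C\|^2b_2$. So $2(b_2^2+b_3^2)\ge b_2(a+\|C\|^2)$, and $0<\bar\lambda'(\mu)\le\lambda_*$.
- If $2ab_2\ge b_2^2+b_3^2$, then $a\ge\|C\|^2$ and $a-b_2\le R\le a$. So $b_2/4\le\bar\lambda'(\mu)\le b_2/2\le\lambda_*$.

The condition $a\ge b_2+b_3^2/b_2$ falls under the second case. Part 1 follows from Lemma 1 and $A\succeq C^\top C$.

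For part 2, apply Lemma 2 with $\lambda=\bar\lambda(\mu)$ and keep the first term of each minimum. Since $d_T=\bar\lambda(\mu)$ and $d_t\ge(\bar\lambda(\mu)+\mu\lambda_t)/2$, we obtain (2.3), with $32$ in place of $40$. $\blacksquare$

## Appendix A. Proof of Corollary 1

Take $b_1=\lambda_{T-1}$ and $b_2=\gamma/T$. Then $a=r\|C\|^2$, and Lemma 1 allows $\lambda=\gamma/(2T)$ in Lemma 2. For $t<T$ we have $d_t\ge a$, so the summand in (4.1) is at most $1/(r^2\|C\|^2)$. For $t=T$ it is at most $2T/\gamma$. Dividing by $T$ gives (2.4).

In the sampling model, $O_T^\top O_T$ is diagonal with $\operatorname{Binomial}(T,\theta/n)$ entries. As $\theta T\to\infty$, Chebyshev's inequality and a union bound show that $\gamma\ge\theta T/(2n)$ with probability tending to one. On this event $\|C\|=1$. Let $r\to\infty$ slowly enough that $rS_T=o(\theta T\lambda_{T-1})$, and apply (2.4) conditionally on $C$. For each fixed $\delta$, its right side tends to zero. $\square$
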